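# Holistic Robustness under Independent Noise Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The holistic robust (HR) predictor of Bennouna, Van Parys and Lucas is tractable, and it is the least conservative cost predictor that protects against statistical error, noise and misspecification together. Its optimality relies on noise that may depend on the scenario it perturbs. We ask how far HR can be improved when the noise is independent of the scenario and has an unknown distribution. We identify the least conservative predictor for this model and show that it can remove almost all of the premium that HR charges for noise. HR is the first of a nested sequence of convex distributionally robust formulations, which on a grid of $N$ points reaches this predictor, up to any fixed margin, in time $N^{O(\log N)}$. Our main result is that this time is essentially optimal. Under the Exponential Time Hypothesis, every robust predictor computable in time $N^{\log N/(\log\log N)^c}$ is as vacuous as HR on infinitely many instances where the noise is almost harmless. This holds for scalar data, noise in an interval and a single decision. A nearly matching lower bound on the number of steps of our sequence holds unconditionally.

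## 1 Introduction

We consider the stochastic optimization problem
$$\min_{x\in\mathcal X}\ \mathbb E_P[\ell(x,\tilde\xi)],$$
where the distribution $P$ of the scenario $\tilde\xi\in\Sigma$ is unknown. The decision maker sees the empirical distribution $\hat P_T$ of $T$ corrupted observations and replaces the objective by a *predictor* $\hat c(x,\hat P_T)$. A predictor is *robust* at rate $r>0$ in a given data model if
$$\limsup_{T\to\infty}\frac1T\log \operatorname{Prob}\Big(\exists x\in\mathcal X:\ \hat c(x,\hat P_T)<\mathbb E_P[\ell(x,\tilde\xi)]\Big)\le -r \tag{1}$$
for every data-generating process in the model. The event in (1) is called *disappointment*. A robust predictor is *efficient* if no robust predictor is smaller at any decision and empirical distribution.

### 1.1 Holistic Robustness

Van Parys et al. (2021) showed that distributionally robust optimization (DRO) over a Kullback–Leibler ball is efficient for clean data. Bennouna et al. (2022) let an adversary shift each sample by a vector in a set $\mathcal N$ and replace a fraction $\alpha$ of the samples. Their predictor is
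$$\hat c^{\mathcal N,\alpha,r}_{\rm HR}(x,\hat P)=\sup\big\{\mathbb E_P[\ell(x,\tilde\xi)]:\ P,Q\in\mathcal P(\Sigma),\ \mathrm{LP}_{\mathcal N}(\hat P,Q)\le\alpha,\ \mathrm{KL}(Q\|P)\le r\big\}. \tag{2}$$
Here $\mathrm{LP}_{\mathcal N}(\hat P,Q)$ is the least probability of $\tilde\omega-\tilde\xi\notin\mathcal N$ over couplings of $\tilde\omega\sim\hat P$ and $\tilde\xi\sim Q$.

They prove that HR is robust and efficient against adversaries who stay strictly within these budgets (their Theorems 3.1 and 3.2). They also reduce it to a conic program of size $O(T)$, given the worst-case loss and the inflated loss
$$\ell^{\mathcal N}(x,\omega)=\max\{\ell(x,\omega-n):n\in\mathcal N,\ \omega-n\in\Sigma\}.$$
Liu et al. (2023) obtain related results for other smoothings of the KL ball, and Chan et al. (2024) for parametric families.

### 1.2 Independent Noise

The efficiency proof for HR gives each sample its own worst shift. Measurement noise, however, is usually modeled as independent of the quantity measured, and this can matter a great deal.

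**Example 1.1 (Quality control).** A part is defective if $|\xi|>1$, and the gauge errs by at most $\epsilon<1/2$. Ignore statistical error and misspecification, and suppose that the readings are split evenly between $\pm(1-\epsilon/2)$. HR must allow that every part is defective. If the gauge error is independent of the part, then only a constant offset can produce these two readings, so at most half of the parts are defective.

When the noise distribution is known, Van Parys (2024) and Farokhi (2023) give convex robust formulations. When it is unknown, the problem is one of blind deconvolution. Statistical work on that problem imposes structure that makes $P$ identifiable (Gassiat et al., 2022). Deciding whether a distribution is a nontrivial convolution is NP-hard (Bausch and Cubitt, 2016), but that result concerns exact or high-precision factorization. A robust predictor needs neither identifiability nor high precision. To our knowledge, the following question has not been answered.

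> *How much less conservative than HR can a predictor be under independent noise, and at what computational cost?*

### 1.3 Contributions

Section 2 identifies the efficient predictor, by the large deviations argument of the works above. It also shows that no DRO formulation with a jointly convex discrepancy can avoid paying the inflated loss.

Section 3 iterates the HR construction. The resulting ambiguity sets are convex and nested, the first is exactly the HR set, and $O(\log|\Sigma|)$ iterations give efficiency up to any fixed margin (Theorem 3.2).

Section 4 contains the main results. We construct scalar instances on which HR predicts the maximal loss, while the efficient predictor barely exceeds the prediction for noiseless data. Under the Exponential Time Hypothesis, no algorithm substantially faster than ours improves on HR on all large instances of this kind (Theorem 4.1). Without any hypothesis, our iteration count is optimal up to a $\log\log$ factor (Theorem 4.2). The main new ingredient is an encoding of a two-player game in a convolution on the integers. The observed distribution is essentially the same for all winning strategies, and the noise is constrained only by an interval.

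**Notations.** We write $\mathcal P(S)$ for the distributions on $S$, $*$ for convolution, $H$ for entropy, $\mathrm{TV}$ for total variation, and $\mathrm{kl}(p\|p')$ for the KL divergence between Bernoulli distributions. Logarithms are natural and $\sup\emptyset=-\infty$.

## 2 Robustness Against Independent Noise

Let $\Sigma,\mathcal N\subset\mathbb R^d$ be finite, with $|\Sigma|\ge2$ and $0\in\mathcal N$, and let $\Omega=\Sigma+\mathcal N$. Losses are normalized to $[0,1]$.

Scenarios $\xi_t\sim P$ and noise values $n_t\sim\nu$ are drawn independently, with $P\in\mathcal P(\Sigma)$ and $\nu\in\mathcal P(\mathcal N)$ both unknown. An adversary who sees them reports points $\omega_t\in\mathbb R^d$ such that
$$\omega_t-(\xi_t+n_t)\in\mathcal E$$
for all but at most $\alpha T$ indices. The compact set $\mathcal E\ni0$ holds any part of the noise that is not independent, such as rounding error. The case $\mathcal E=\{0\}$ gives $\mathrm{LP}_{\mathcal E}=\mathrm{TV}$. From now on, "robust" refers to this model. Proofs for this section are in Appendix A.

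### 2.1 The IN Predictor

The sums $\xi_t+n_t$ have distribution $P*\nu$. Sampling moves this distribution in KL divergence, and the adversary then moves it in $\mathrm{LP}_{\mathcal E}$. For $\rho\in\mathcal P(\Omega)$ we therefore put
$$D^\alpha(\hat P,\rho)=\min\{\mathrm{KL}(R\|\rho):\ R\in\mathcal P(\Omega),\ \mathrm{LP}_{\mathcal E}(\hat P,R)\le\alpha\},$$
with value $+\infty$ if no such $R$ exists. The *independent noise* (IN) predictor is
$$\hat c^{\alpha,r}_{\rm IN}(x,\hat P)=\sup\big\{\mathbb E_P[\ell(x,\tilde\xi)]:\ P\in\mathcal P(\Sigma),\ \nu\in\mathcal P(\mathcal N),\ D^\alpha(\hat P,P*\nu)<r\big\}. \tag{3}$$

**Theorem 2.1 (Efficient robustness).** *The predictor $\hat c^{\alpha,r}_{\rm IN}$ disappoints with probability at most $(T+1)^{|\Omega|}e^{-rT}$. Every predictor $\hat c$ that is robust at rate $r$ satisfies $\hat c(x,\hat P)\ge\hat c^{\alpha,r}_{\rm IN}(x,\hat P)$ for all $x$ and all empirical distributions $\hat P$.*

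**Remark 2.2 (Continuous scenarios).** Let $\Sigma$ and $\mathcal N$ be compact, and let the loss be $\Lambda$-Lipschitz in $\xi$. Rounding $\xi_t$ and $n_t$ separately to finite $h$-nets preserves independence and moves their sum by at most $2h$. Let $\mathcal E'$ be the $2h$-neighborhood of $\mathcal E$, and form the IN predictor for the nets and $\mathcal E'$. After adding $\Lambda h$, it is robust for $(\Sigma,\mathcal N,\mathcal E)$. Before adding $\Lambda h$, it lies below every predictor that is robust for $(\Sigma,\mathcal N,\mathcal E')$. Working with finite sets thus costs only a small margin.

### 2.2 Relationship with Other Predictors

A DRO predictor whose discrepancy is jointly convex in $(\hat P,P)$ is concave in $\hat P$. This covers optimal transport costs, $f$-divergences and compositions such as (2). None of these can avoid the inflated loss.

**Corollary 2.3.** *If a robust predictor is concave in $\hat P$, then $\hat c(x,\hat P)\ge\mathbb E_{\hat P}[\ell^{\mathcal N}(x,\tilde\omega)]$ for every empirical distribution $\hat P$ on $\Omega$.*

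Losses that are convex in $\xi\in\mathbb R^d$ form an easy special case. If $\tilde n'$ is an independent copy of $\tilde n$, Jensen's inequality gives $\mathbb E\,\ell(x,\tilde\xi)\le\mathbb E\,\ell(x,\tilde\xi+\tilde n-\tilde n')$. Hence
$$\hat c^{\alpha,r}_{\rm IN}(x,\hat P)\le\max_{n\in\mathcal N}\ \sup\{\mathbb E_\rho[\ell(x,\tilde\omega-n)]:\ D^\alpha(\hat P,\rho)<r\}.$$
Taking $\nu=\delta_n$ shows that the right side is at most the IN predictor for the scenario set $\Sigma+\mathcal N-\mathcal N$. Up to this enlargement, it suffices to guard against one shift common to all samples, known as a universal perturbation (Moosavi-Dezfooli et al., 2017). General losses require more.

## 3 Iterated Holistic Robustness

Problem (3) is nonconvex because $P*\nu$ is bilinear. To relax it, we allow any joint distribution $\gamma\in\mathcal P(\Sigma\times\mathcal N)$, with marginals $\gamma_\Sigma$ and $\gamma_{\mathcal N}$, and write $\gamma_+$ for the distribution of $\tilde\xi+\tilde n$. Under independence, learning the noise value does not change the distribution of the scenario. We require only that this distribution remain plausible.

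Fix $\hat P$, let $\mathcal U_0=\mathcal P(\Sigma)$, and define
$$\mathcal U_{k+1}=\big\{\gamma_\Sigma:\ D^\alpha(\hat P,\gamma_+)\le r,\quad \gamma(\cdot\mid n)\in\mathcal U_k\ \text{ whenever }\gamma_{\mathcal N}(n)>0\big\}. \tag{4}$$
The *$k$-th iterated predictor* is $\hat c^{\alpha,r}_k(x,\hat P)=\sup_{P\in\mathcal U_k}\mathbb E_P[\ell(x,\tilde\xi)]$. This is a lift-and-project scheme in the sense of Sherali and Adams (1990) and Lovász and Schrijver (1991). Proofs for this section are in Appendix B.

**Theorem 3.1 (Convex formulation).** *The sets $\mathcal U_k$ are compact, convex and decreasing, and for all $k\ge1$,*
$$\hat c^{\alpha,r}_{\rm IN}\ \le\ \hat c^{\alpha,r}_{k}\ \le\ \hat c^{\alpha,r}_1\ =\ \hat c^{\mathcal N+\mathcal E,\alpha,r}_{\rm HR}.$$
*For $T$ data points, $\hat c_k^{\alpha,r}$ is the value of an exponential cone program of size $O(kT|\Sigma||\mathcal N|^k)$.*

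Every iterate is therefore robust, and it is convex in $x$ whenever the loss is.

The iteration converges because conditioning on the noise lowers the entropy of the scenario by their mutual information. Entropy can only be lowered by $\log|\Sigma|$ in total. We adapt this argument from correlation rounding (Raghavendra and Tan, 2012; Brandão and Harrow, 2013); see Berta et al. (2022) for its use in constrained bilinear problems.

**Theorem 3.2 (Near efficiency).** *Let $\delta\in(0,1]$ and $k\ge8\delta^{-3}e^{2r/\delta}\log|\Sigma|$. For all $x$ and $\hat P$,*
$$\hat c^{\alpha,r}_{k}(x,\hat P)\le\hat c^{\alpha+\delta,r}_{\rm IN}(x,\hat P)+\delta .$$

At the price of a further $\delta$ in the misspecification margin, the conic program can be replaced by a linear program (Appendix B.3). For fixed parameters and an explicit input of length $N$, a robust predictor below $\hat c_{\rm IN}^{\alpha+2\delta,r}+\delta$ can thus be computed in time $N^{O(\log N)}$.

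## 4 The Cost of Improving on HR

Fix $\alpha\in[0,1]$ and $r>0$. A *scalar instance* of size $N$ has
$$\Sigma=\{0,\dots,N\},\qquad\mathcal N=\{-\epsilon,\dots,\epsilon\},\qquad\mathcal E=\{0\},$$
where $\epsilon\le N$. It has one decision, whose loss is the indicator of a set $A\subseteq\Sigma$, and at most $N$ data points in $\Sigma$. We drop the arguments of the predictors.

Given $\eta>0$, our instances will satisfy, for a constant $C=C(\alpha,r,\eta)$,
$$\hat c^{\mathcal N,\alpha,r}_{\rm HR}=1,\qquad \hat c^{\alpha,r}_{\rm IN}\le\hat c^{\alpha,r}_k\le\hat c^{\{0\},\alpha,r}_{\rm HR}+\eta\le\alpha+\sqrt{r/2}+\eta\quad\text{for all }k\ge C\log N. \tag{5}$$
On such an instance HR is vacuous, although protection against independent noise needs to cost at most $\eta$.

The Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $M_0$ clauses cannot be decided in time $2^{o(M_0)}$ (Impagliazzo et al., 2001).

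**Theorem 4.1 (Quasi-polynomial lower bound).** *Assume ETH. There is a universal constant $c$ with the following property. Suppose an algorithm computes, for each $(N,\epsilon,A)$, a predictor that is robust at rate $r$, and runs in time $O(N^{\log N/(\log\log N)^c})$ on scalar instances. Then for every $\eta>0$ it outputs a value of at least $1$ on infinitely many scalar instances satisfying (5).*

**Theorem 4.2 (Unconditional lower bound).** *For every $\eta>0$ there are a constant $c'>0$ and infinitely many scalar instances satisfying (5) on which*
$$\hat c_k^{\alpha,r}=1\quad\text{for all }k\le c'\log N/\log\log N.$$

The proofs are in Appendix C. We view the scenario and the noise as two players who cannot communicate. Each holds about $\sqrt M$ variables of a formula with $M$ variables, and they win if they agree on the variables they share. This square-root scaling comes from the birthday repetition of Aaronson et al. (2014), in a partitioned form similar to that of Babichenko et al. (2016).

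The obstacle is that we must write down the distribution of the players' sum without knowing a satisfying assignment. The sum must therefore expose disagreements and hide everything else. We assign to each variable a direction in a finite plane, and encode its value by a random point on a line of that direction. Points on lines of different directions have a uniform sum, which hides both values. Points on parallel lines reveal only the difference of the values. Hiding inputs in a sum is also the principle of additive randomized encodings (Halevi et al., 2023).

**Remark 4.3 (Finite samples).** If $\alpha>0$, the lower bound does not depend on the asymptotic form of (1). Consider a randomized algorithm that reads $N^2$ samples, meets the time bound of Theorem 4.1, and disappoints with probability at most $1/3$ in our model. Under randomized ETH, there are infinitely many instances satisfying (5) on which it outputs at least $1$ with probability at least $1/2$, given clean samples from $\hat P$. The true cost for those samples is zero.

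## 5 Conclusion

Against noise that may depend on the scenario, HR is both efficient and tractable. Under independent noise, and assuming ETH, no predictor has both properties. The gain over HR can be almost the whole noise premium, and the worst-case time needed to obtain it is $N^{(\log N)^{1-o(1)}}$, already in dimension one.

Our lower bounds concern worst-case losses that are nonconvex in the scenario. We have not determined which intermediate classes of losses are tractable, or whether the factor $e^{2r/\delta}$ in Theorem 3.2 is necessary.

## A Omitted Proofs of Section 2

We use the method of types (Cover and Thomas, 2006, Section 11.1). A sample of size $T$ from $\rho\in\mathcal P(\Omega)$ has at most $(T+1)^{|\Omega|}$ possible empirical distributions. Each such $R$ has probability between $(T+1)^{-|\Omega|}e^{-T\,\mathrm{KL}(R\|\rho)}$ and $e^{-T\,\mathrm{KL}(R\|\rho)}$.

**Proof of Theorem 2.1.** Let $\hat R_T$ be the empirical distribution of the sums $\xi_t+n_t$. Then $\mathrm{LP}_{\mathcal E}(\hat P_T,\hat R_T)\le\alpha$. Disappointment therefore implies $\mathrm{KL}(\hat R_T\|P*\nu)\ge r$, which proves the first claim.

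Now suppose $\hat c(x,\hat P)<\hat c_{\rm IN}^{\alpha,r}(x,\hat P)$. There are $P,\nu,R$ with
$$\mathbb E_P[\ell(x,\tilde\xi)]>\hat c(x,\hat P),\qquad \mathrm{KL}(R\|P*\nu)<r,$$
and a coupling $\kappa$ of $\hat P$ and $R$ whose cost $\kappa\{\omega-\omega'\notin\mathcal E\}$ is at most $\alpha$. Mixing $P$ and $\nu$ slightly with uniform distributions preserves both strict inequalities. So we may assume $P*\nu>0$ on $\Omega$, which makes $\mathrm{KL}(\cdot\|P*\nu)$ continuous.

Let $T_0$ be a large common denominator of the masses of $\hat P$. Round each entry of $\kappa$ down to a multiple of $1/T_0$, and add each row's deficit to a cheapest entry of that row. The first marginal is unchanged and the cost does not increase. For large $T_0$, the new second marginal $R'$ has $r':=\mathrm{KL}(R'\|P*\nu)<r$.

If $T_0$ divides $T$, then $\hat R_T=R'$ with probability at least $(T+1)^{-|\Omega|}e^{-r'T}$. On this event the adversary can follow the rounded coupling and report data with empirical distribution $\hat P$. Then $\hat c$ disappoints, so it violates (1). ∎

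**Proof of Corollary 2.3.** Taking $P=\delta_{\omega-n}$ and $\nu=\delta_n$ in (3) gives $\hat c_{\rm IN}^{\alpha,r}(x,\delta_\omega)\ge\ell^{\mathcal N}(x,\omega)$. Apply Theorem 2.1 at each $\delta_\omega$, and then use concavity. ∎

## B Omitted Proofs of Section 3

### B.1 Proof of Theorem 3.1

The set $\{\rho:D^\alpha(\hat P,\rho)\le r\}$ is compact and convex. The second condition in (4) says that each $\gamma(\cdot,n)$ lies in the cone generated by $\mathcal U_k$. By induction, all $\mathcal U_k$ are compact and convex. Since $\gamma_\Sigma$ is a mixture of its conditionals, $\mathcal U_{k+1}\subseteq\mathcal U_k$. If $(P,\nu)$ is feasible in (3), the choice $\gamma=P\otimes\nu$ shows inductively that $P\in\mathcal U_k$ for all $k$.

We next identify $\mathcal U_1$. Let $\gamma$ and $R$ witness $P\in\mathcal U_1$, and put
$$\gamma'(\xi,n)=\gamma(\xi,n)\,\frac{R(\xi+n)}{\gamma_+(\xi+n)},\qquad Q=\gamma'_\Sigma,$$
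with $0/0=0$. Then $\gamma'_+=R$, and $\mathrm{KL}(Q\|P)\le\mathrm{KL}(\gamma'\|\gamma)=\mathrm{KL}(R\|\gamma_+)\le r$. Gluing $\gamma'$ to an optimal coupling of $\hat P$ and $R$ gives $\mathrm{LP}_{\mathcal N+\mathcal E}(\hat P,Q)\le\alpha$. So $P$ lies in the HR set.

Conversely, let $Q$ and a coupling $(\tilde\omega,\tilde\xi)$ witness that $P$ lies in the HR set. Choose $\tilde n\in\mathcal N$ with $\tilde\omega-\tilde\xi-\tilde n\in\mathcal E$ when possible, and $\tilde n=0$ otherwise. The distribution $R$ of $\tilde\xi+\tilde n$ satisfies $\mathrm{LP}_{\mathcal E}(\hat P,R)\le\alpha$. Let $\gamma$ have first marginal $P$ and the same conditional distribution of $\tilde n$ given $\tilde\xi$, chosen arbitrarily where $Q$ vanishes. Data processing gives $\mathrm{KL}(R\|\gamma_+)\le\mathrm{KL}(Q\|P)\le r$, so $P\in\mathcal U_1$.

Finally, we unroll (4). For each word $s$ over $\mathcal N$ of length less than $k$, introduce nonnegative measures $\gamma^s$ on $\Sigma\times\mathcal N$ and $\kappa^s$ on $\operatorname{supp}\hat P\times\Omega$. Let $p^s$ be the mass of $\gamma^s$, and let $R^s$ be the second marginal of $\kappa^s$. Require that $p^\emptyset=1$, that $\kappa^s$ has first marginal $p^s\hat P$, and that
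$$\gamma^{sn}_\Sigma=\gamma^s(\cdot,n)\ \text{ if }|s|<k-1,\qquad \kappa^s\{\omega-\omega'\notin\mathcal E\}\le\alpha p^s,\qquad \sum_{\Omega}R^s\log\frac{R^s}{\gamma^s_+}\le rp^s .$$
By homogeneity, the feasible values of $\gamma^\emptyset_\Sigma$ form $\mathcal U_k$. There are at most $k|\mathcal N|^{k-1}$ words, each contributing size $O(T|\Sigma||\mathcal N|)$. ∎

### B.2 Proof of Theorem 3.2

Assume $\mathcal U_k\neq\emptyset$, since otherwise there is nothing to prove. Put
$$\lambda=\frac{\delta}{\log|\Sigma|},\qquad \Phi(P)=\mathbb E_P[\ell(x,\tilde\xi)]-\lambda H(P),\qquad \Phi_j=\max_{\mathcal U_j}\Phi .$$
The numbers $\Phi_j$ are nonincreasing and lie in $[-\delta,1]$. So some $j<k$ has $\Phi_j-\Phi_{j+1}\le2/k$. Let $P$ attain $\Phi_{j+1}$, let $\gamma$ be its witness in (4), and let $\nu=\gamma_{\mathcal N}$. Then
$$\mathbb E_P[\ell(x,\tilde\xi)]\ge\Phi_{j+1}\ge\Phi_k\ge\hat c^{\alpha,r}_k(x,\hat P)-\delta .$$
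It remains to show that $D^{\alpha+\delta}(\hat P,P*\nu)<r$.

All conditionals of $\gamma$ lie in $\mathcal U_j$, so
$$\Phi_j\ge\sum_n\nu(n)\,\Phi(\gamma(\cdot\mid n))=\Phi_{j+1}+\lambda\,\mathrm{KL}(\gamma\|P\otimes\nu).$$
Pinsker's inequality and $\sqrt8>e$ give
$$\tau:=\mathrm{TV}(\gamma_+,P*\nu)\le\sqrt{\frac{\log|\Sigma|}{k\delta}}<\delta e^{-1-r/\delta}.$$

A maximal coupling provides a Markov kernel $K$ on $\Omega$ with $\gamma_+K=P*\nu$, which moves a point drawn from $\gamma_+$ with probability $\tau$. Take $R$ with $\mathrm{LP}_{\mathcal E}(\hat P,R)\le\alpha$ and $\mathrm{KL}(R\|\gamma_+)\le r$. Let $p$ be the probability that $K$ moves a point drawn from $R$. Data processing gives
$$\mathrm{KL}(RK\|P*\nu)\le r,\qquad\mathrm{kl}(p\|\tau)\le r.$$
If $p\ge\delta$, then $\mathrm{kl}(p\|\tau)\ge p(\log(p/\tau)-1)>r$, a contradiction. Hence $\theta:=\delta-p$ is positive.

The distribution $R'=(1-\theta)RK+\theta\,P*\nu$ satisfies $\mathrm{KL}(R'\|P*\nu)\le(1-\theta)r<r$. It also satisfies $\mathrm{TV}(R,R')\le\delta$, so $\mathrm{LP}_{\mathcal E}(\hat P,R')\le\alpha+\delta$. ∎

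### B.3 Reduction to Linear Programming

Take $\alpha$, $r$ and the losses to be rational. Let $\phi(t)=t\log t-t+1$, fix a small $\theta>0$, and choose $t_0>1$ with $\phi(t_0)-\theta\ge rt_0/\theta$. Let $f$ be a maximum of finitely many rational affine functions, with $0\le f\le\phi$ on $[0,\infty)$ and $f\ge\phi-\theta$ on $[0,t_0]$.

Replace each constraint $\mathrm{KL}(R\|\rho)\le r$ by the weaker constraint $\sum\rho f(R/\rho)\le r$, extended by continuity where $\rho=0$. This gives a linear program that is larger only by a constant factor.

Suppose the weaker constraint holds. Convexity and $f(1)=0$ give $f(t)\ge t f(t_0)/t_0$ for $t\ge t_0$. So the set $\{R>t_0\rho\}$ has $R$-mass at most $\theta$. Replacing $R$ by $\rho$ on that set yields a measure $\bar R\le R$ of mass $z\ge1-\theta$, with
$$z\,\mathrm{KL}(\bar R/z\,\|\,\rho)+\phi(z)=\sum\rho\,\phi(\bar R/\rho)\le r+\theta .$$
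Mixing $\bar R/z$ with $\rho$, with weight $1-r(1-\theta)/(r+\theta)$ on $\rho$, brings the divergence down to at most $r$. For small $\theta$ the result is within $\delta$ of $R$ in total variation. Since (4) is monotone in its first constraint, the value of the linear program lies between $\hat c_k^{\alpha,r}$ and $\hat c_k^{\alpha+\delta,r}$.

## C Omitted Proofs of Section 4

### C.1 Results on Satisfiability

A 3-CNF formula with $M$ variables has *degree $\Delta$* if each variable occurs in at most $\Delta$ clauses. It is *$\zeta$-far* if every assignment violates at least $\zeta M$ clauses. We use two published results.

**Fact 1** (Dinur, 2007, with the degree reduction of Papadimitriou and Yannakakis, 1991). *There are constants $\Delta,\zeta,c_0>0$ and a polynomial-time map with the following properties. It takes a 3-CNF formula with a sufficiently large number $M_0$ of clauses to one of degree $\Delta$ with $M\le M_0(\log M_0)^{c_0}$ variables. Satisfiable formulas remain satisfiable, and unsatisfiable ones become $\zeta$-far.*

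By taking disjoint copies we may assume $M\ge M_0$.

**Fact 2** (Grigoriev, 2001; Schoenebeck, 2008). *There are constants $\Delta,\zeta,c_1>0$ such that for all large $M$ some $\zeta$-far formula of degree $\Delta$ with $M$ variables has the following property. For each set $J$ of at most $c_1M$ variables there is a distribution $\pi_J$ on assignments to $J$ that satisfy all clauses contained in $J$. These distributions are consistent under taking marginals.*

Fact 2 is usually stated for random formulas with a large constant number of clauses per variable. Deleting the clauses that contain a variable occurring more than $\Delta$ times gives the form above, since for large $\Delta$ this removes an arbitrarily small fraction of clauses in expectation.

### C.2 Matching Games

A *matching game* has question sets $U,V$ and slots $j=1,\dots,B$. A question $u\in U$ specifies a name $i_j(u)\in\{0,\dots,m\}$ for each slot and a nonempty set $\mathcal A_u\subseteq\{0,1\}^B$. A question $v\in V$ specifies names $i'_j(v)\in\{0,\dots,m\}$. Slot $j$ is *matched* if $i_j(u)=i'_j(v)$.

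Two players receive independent uniform questions $u$ and $v$. Without communicating, they answer $a\in\mathcal A_u$ and $b\in\{0,1\}^B$. They win if $a_j=b_j$ in all matched slots. The *value* of the game is the largest winning probability, which randomization does not increase.

**Lemma C.1.** *From a formula of degree $\Delta$ with $M$ variables one can construct a matching game with*
$$m=\lceil\sqrt M\rceil,\qquad B=m+2\Delta,\qquad |U|=6m\Delta,\qquad |V|=m,$$
*and with at most three matched slots for each pair of questions. Its value is $1$ if the formula is satisfiable, and at most $1-\zeta/(24\Delta)$ if the formula is $\zeta$-far.*

*Proof.* Split the variables into *columns* $1,\dots,m$, each of size at most $m$. Greedily assign the variables to $m+2\Delta$ slots so that variables sharing a column or a clause get different slots. Each slot then contains at most $m$ variables.

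Call two clauses conflicting if they touch a common column or a common slot. Each clause conflicts with fewer than $6m\Delta$ others. We can therefore split the clauses greedily into $6m\Delta$ *rows*, possibly empty, with no conflict inside a row. The variables of a row lie in distinct slots.

The first player receives a row $u$. The name $i_j(u)$ is the column of the row's variable in slot $j$, or $0$ if there is none. The set $\mathcal A_u$ consists of the strings that satisfy the row's clauses. It is nonempty because these clauses share no variables. The second player receives a column $v$, and $i'_j(v)=v$ for all $j$.

Matched slots correspond to variables common to the row and the column. These all belong to one clause, so there are at most three. Answering according to a satisfying assignment always wins.

Conversely, a deterministic strategy of the second player defines an assignment to all variables. For each clause it violates, the first player disagrees with it on some variable of that clause, and the corresponding pair $(u,v)$ is lost. Different clauses give different pairs. As $|U||V|=6\Delta m^2\le24\Delta M$, the bound follows. ∎

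The $t$-fold repetition of a matching game, in which the players must win $t$ independent copies, is a matching game with $tB$ slots. We need a number of repetitions that does not grow with $B$. The next lemma is a case of parallel repetition (Raz, 1998). We include the short proof for independent questions, following Barak et al. (2009).

**Lemma C.2.** *For all $\zeta',\theta'\in(0,1)$ there is an integer $t$ with the following property. If a matching game has value at most $1-\zeta'$ and at most three matched slots for each pair of questions, then its $t$-fold repetition has value at most $\theta'$.*

*Proof.* Suppose deterministic strategies win all copies with probability above $\theta'$. For a set $I$ of $h$ copies, let $W_I$ be the event that all of them are won. On $W_I$, let $Z$ record the questions in $I$ and the common bits in their matched slots. Given those questions, $Z$ has at most $8^h$ values.

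Let $p_z$ be the probability of $Z=z$ given the questions recorded in $z$. Given $Z=z$, the remaining questions have divergence $\log(1/p_z)$ from the uniform distribution. By Jensen's inequality,
$$\mathbb E[\log(1/p_Z)\mid W_I]\le\log\frac{8^h}{\operatorname{Prob}(W_I)}\le\log\frac{8^h}{\theta'} .$$
Divergence from a product distribution is superadditive. By Pinsker's inequality, for some copy $i\notin I$ the conditional distribution of its question pair has average distance at most $\sqrt{\log(8^h/\theta')/(2(t-h))}$ from uniform in total variation.

Each event $Z=z$ is a product set, so the two players' questions remain independent given it. Their conditional answers in copy $i$ therefore form a randomized strategy for the original game. Hence
$$\operatorname{Prob}(W_{I\cup\{i\}}\mid W_I)\le1-\zeta'+\sqrt{\frac{\log(8^h/\theta')}{2(t-h)}} .$$
Choose $h_0$ with $(1-\zeta'/2)^{h_0}\le\theta'$. Then choose $t>h_0$ so that the square root is at most $\zeta'/2$ for all $h<h_0$. Adding $h_0$ copies one at a time gives a contradiction. ∎

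### C.3 Encoding a Game in a Convolution

Fix a matching game, and number both question sets from $0$. Choose a prime $q$ with $m<q\le2m$, and put
$$L=B^2+1,\qquad\beta=2qL,\qquad W=\beta^{2B},\qquad\epsilon=2|V|W,\qquad N=4\epsilon|U| .$$

We regard a vector $y\in\mathbb Z^{2B}$ as $B$ pairs $y_j=(y_{j,1},y_{j,2})$. For a name $i$, define
$$\langle y_j\rangle_i=y_{j,2}-i\,y_{j,1}\pmod q .$$
The level sets of $\langle\cdot\rangle_i$ are parallel lines in $\mathbb F_q^2$, and different names give different directions. Let $[y]$ be the integer whose base-$\beta$ digits are the $2B$ coordinates of $y$, with negative digits allowed. The map $y\mapsto[y]$ is additive. Put
$$\operatorname{pos}(u,v,y)=(4u+2)\epsilon+2(vW+[y]).$$

**The data.** Let $G_{uv}\subseteq\mathbb F_q^{2B}$ be the subspace on which $\langle y_j\rangle_{i_j(u)}=0$ for all matched slots $j$. Let $\mu_{uv}$ be the distribution of $\operatorname{pos}(u,v,y)$, where $y$ is uniform among the vectors in $\{q,\dots,qL-1\}^{2B}$ with residue in $G_{uv}$. Define $\hat P$ as the average of all $\mu_{uv}$. Since $|G_{uv}|$ divides $q^{2B}$, this is the empirical distribution of $|U||V|(q(L-1))^{2B}\le N$ points.

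**The loss.** For $a\in\mathcal A_u$, let $P_{u,a}$ be the distribution of $\operatorname{pos}(u,0,z)+1$, where $z$ is uniform among the vectors in $\{0,\dots,qL-1\}^{2B}$ with $\langle z_j\rangle_{i_j(u)}=a_j$ for all $j$. Let $A$ be the union of the supports of all $P_{u,a}$. Each point of $A$ determines its question $u$ and answer $a$.

**The noise.** For $b\in\{0,1\}^B$, let $\nu_{v,b}\in\mathcal P(\mathcal N)$ be the distribution of $2(vW+[w])-1$, where $w$ is uniform among the vectors in $\{0,\dots,q-1\}^{2B}$ with $\langle w_j\rangle_{i'_j(v)}=-b_j$ for all $j$.

The data points and the points of $A$ that belong to a question $u$ all lie in the *cluster* $[(4u+2)\epsilon,(4u+3)\epsilon)$. Data points are even and points of $A$ are odd, so $\hat P(A)=0$.

**Lemma C.3.**

*(a) If $(a,b)$ wins on $(u,v)$, then $P_{u,a}*\nu_{v,b}\ge e^{-2/B}\mu_{uv}$ pointwise.*

*(b) Suppose the game has value at most $\theta^3$. For all $P\in\mathcal P(A)$ and $\nu\in\mathcal P(\mathcal N)$ there is a set $S$ with $\hat P(S)\ge1-2\theta$ and $(P*\nu)(S)\le\theta$.*

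*Proof.* (a) The sum of scenario and noise is $\operatorname{pos}(u,v,z+w)$. Modulo $q$, the pairs $z_j$ and $w_j$ are independent and uniform on lines. In an unmatched slot the directions differ, so $z_j+w_j$ is uniform on the plane. In a matched slot it is uniform on the line $\langle\cdot\rangle_{i_j(u)}=a_j-b_j=0$. Thus the residue of $z+w$ is uniform on $G_{uv}$.

Take $y\in\{q,\dots,qL-1\}^{2B}$ with residue in $G_{uv}$. For every value of $w$, the vector $y-w$ lies in $\{0,\dots,qL-1\}^{2B}$. Each residue has $L^{2B}$ representatives in that box, so
$$\operatorname{Prob}(z+w=y)=\frac1{L^{2B}|G_{uv}|}.$$
The corresponding mass under $\mu_{uv}$ is $1/((L-1)^{2B}|G_{uv}|)$. The ratio is $(1+B^{-2})^{-2B}\ge e^{-2/B}$.

(b) Call $n\in\mathcal N$ *readable* if $n=2(vW+[w])-1$ for some $v\in V$ and some $w$ whose coordinates all have absolute value below $qL$. This representation is unique, because the digits of two representations differ by less than $\beta$. Give a readable $n$ the question $v$ and the answer $b$, where $b_j=1$ if $\langle w_j\rangle_{i'_j(v)}=-1$ and $b_j=0$ otherwise.

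Suppose $\xi=\operatorname{pos}(u,0,z)+1\in A$ and $\xi+n$ is a data point. Distinct clusters are more than $\epsilon$ apart, so $\xi+n=\operatorname{pos}(u,v,y)$ with the same $u$. Then $n$ is readable, with question $v$ and $w=y-z$. Since the residue of $y$ is in $G_{uv}$, the answers of $\xi$ and $n$ agree in every matched slot. They therefore win on $(u,v)$.

Call $u$ *light* if $P$ gives its cluster mass at most $1/(\theta|U|)$. Call $v$ *light* if $\nu$ gives mass at most $1/(\theta|V|)$ to the readable values with question $v$. On each side, all but a fraction $\theta$ of the questions are light. Let $S$ consist of the data points whose two questions are light. Then $\hat P(S)\ge1-2\theta$.

Conditioning $P$ on $u$ and $\nu$ on $v$ defines randomized strategies, completed arbitrarily on questions of mass zero. By the preceding argument,
$$(P*\nu)(S)\le\sum_{u,v\text{ light}}\frac{\operatorname{Prob}(\text{win}\mid u,v)}{\theta^2|U||V|}\le\theta .\qquad∎$$

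**Lemma C.4.** *For each $\eta>0$ there is $\theta=\theta(\alpha,r,\eta)>0$ such that the instance of every matching game with value at most $\theta^3$ satisfies (5).*

*Proof.* Each data point is within $\epsilon$ of a point of $A$ in its cluster, so $\hat c_{\rm HR}^{\mathcal N,\alpha,r}=1$. Define
$$g(\alpha')=\max\{p:\ p,p'\in[0,1],\ p'\le\alpha',\ \mathrm{kl}(p'\|p)\le r\}.$$
This function is nondecreasing. It is right-continuous by compactness and lower semicontinuity of $\mathrm{kl}$, and Pinsker's inequality gives $g(\alpha)\le\alpha+\sqrt{r/2}$.

Since $\hat P(A)=0$, we have $\hat c_{\rm HR}^{\{0\},\alpha,r}=g(\alpha)$. The upper bound is data processing, and mixtures of $\hat P$ with a point of $A$ attain it.

Let $(P,\nu)$ be feasible for $\hat c^{\alpha',r}_{\rm IN}$, with witness $R$ and $P(A)>0$. Apply Lemma C.3(b) to $P(\cdot\mid A)$ and $\nu$. The resulting set satisfies
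$$R(S^c)\le\alpha'+2\theta,\qquad (P*\nu)(S^c)\ge P(A)-\theta.$$
Data processing now gives
$$\hat c^{\alpha',r}_{\rm IN}\le g(\alpha'+2\theta)+\theta\quad\text{for every }\alpha'.$$
Choose $\theta\in(0,1)$ with $g(\alpha+4\theta)+2\theta\le g(\alpha)+\eta$. Theorem 3.2 with $\delta=\theta$ proves (5). The same bound holds for the linear program of Appendix B.3. ∎

### C.4 Proofs of Theorem 4.1 and Remark 4.3

Take $\theta$ from Lemma C.4. Given a formula with $M_0$ clauses, apply Fact 1, then Lemma C.1, then Lemma C.2 with $\theta'=\theta^3$. Encode the resulting game as in Appendix C.3. The number of repetitions is constant, so
$$B=\Theta(\sqrt M),\qquad\log N=\Theta(\sqrt M\log M). \tag{6}$$
The instance can be listed in time polynomial in $N$, which is $2^{o(M_0)}$.

If the formula is unsatisfiable, the instance satisfies (5). If it is satisfiable, let $a(u)$ and $b(v)$ be strategies that always win. Let $P$ be the average of the $P_{u,a(u)}$, and let $\nu$ be the average of the $\nu_{v,b(v)}$. Then $P(A)=1$, and Lemma C.3(a) gives
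$$P*\nu\ge e^{-2/B}\hat P,\qquad\text{hence}\qquad \mathrm{KL}(\hat P\|P*\nu)\le2/B . \tag{7}$$
For large $M$ this is less than $r$, so $\hat c^{\alpha,r}_{\rm IN}=1$. By Theorem 2.1, the algorithm outputs at least $1$.

Suppose that it outputs less than $1$ on all but finitely many instances satisfying (5). Comparing its output with $1$ then decides satisfiability for all large formulas. With $c=c_0+3$, equation (6) bounds its running time by
$$\exp\big(O(M(\log M)^{2-c})\big)\le\exp\big(O(M_0/\log M_0)\big).$$
This contradicts ETH and proves Theorem 4.1.

For Remark 4.3, note that (7) gives $\mathrm{TV}(\hat P,P*\nu)\le2/B$ in the satisfiable case. The adversary applies a maximal coupling to each sample separately, and does nothing if this would exceed its budget. By Markov's inequality, it produces independent samples from $\hat P$ except with probability $2/(\alpha B)$. Given such samples, the algorithm must therefore output at least $1$ with probability at least $2/3-o(1)$. If this probability were below $1/2$ for all large unsatisfiable formulas, a constant number of runs would decide satisfiability with bounded error in time $2^{o(M_0)}$. ∎

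### C.5 Proof of Theorem 4.2

Apply the same construction to the formulas of Fact 2, omitting Fact 1. The instances satisfy (5) and (6). Each question involves at most $B$ variables. An assignment to these variables defines an answer, with unused slots set to $0$. Take $M$ large enough that $2/B<r$.

Let $\sigma$ be an assignment to a set $J$, with $\pi_J(\sigma)>0$ and $|J|+B\le c_1M$. Define $P_\sigma$ as follows. Draw $u$ uniformly. Extend $\sigma$ to the variables of $u$ using the local distribution conditioned on $\sigma$. This gives an answer $a\in\mathcal A_u$, and we draw a scenario from $P_{u,a}$. Thus $P_\sigma(A)=1$.

We prove by induction on $k$ that
$$|J|+(k+1)B\le c_1M\quad\Longrightarrow\quad P_\sigma\in\mathcal U_k .$$
The case $k=0$ is immediate. Suppose the claim holds for $k$, and let $|J|+(k+2)B\le c_1M$.

Draw $u$ and $v$ independently, and extend $\sigma$ jointly to the variables of both. The resulting answers $a$ and $b$ always win. Given them, draw $\tilde\xi\sim P_{u,a}$ and $\tilde n\sim\nu_{v,b}$ independently. Let $\gamma$ be the overall distribution of $(\tilde\xi,\tilde n)$. Consistency of the local distributions gives $\gamma_\Sigma=P_\sigma$. Lemma C.3(a) gives $\gamma_+\ge e^{-2/B}\hat P$, so $D^\alpha(\hat P,\gamma_+)\le r$.

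The value of $\tilde n$ determines $v$ and the extension $\sigma'$ of $\sigma$ to the variables of $v$. Given $(v,\sigma')$, the noise is independent of $\tilde\xi$. By consistency, the probability of $\sigma'$ given $(u,v)$ does not depend on $u$, so $u$ is still uniform given $\tilde n$. It follows that $\gamma(\cdot\mid n)=P_{\sigma'}$. Since $\sigma'$ assigns at most $|J|+B$ variables, the induction hypothesis gives $P_{\sigma'}\in\mathcal U_k$. Hence $P_\sigma\in\mathcal U_{k+1}$.

Taking $J=\emptyset$ shows that $\hat c_k^{\alpha,r}=1$ for all $k\le c_1M/B-1$. By (6), this bound is of order $\sqrt M=\Theta(\log N/\log\log N)$. ∎
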